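\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ridge}{\widehat\beta_{\mathrm{ridge}}}
\newcommand{\edr}{\widehat\beta_{\mathrm{edr}}}
\newcommand{\bx}{\widehat\beta_{\mathrm{box}}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}

\title{\bf Limits of the ridge path in high-dimensional generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrating a ridge estimator means selecting a point on the ridge path. We determine how accurate the best point on that path is in the worst case. We consider well-specified generalized linear models with $n$ fixed covariate vectors in the unit ball, a regression vector of length at most $R\ge1$, and true linear predictors in $[-1,1]$. In logistic and Poisson regression, the total squared error of the linear predictors at the best point has worst-case order $\min\{n,\,n^{1/2}R^{3/2}+n^{1/3}R^{7/3}\}$, while the minimax rate is $\min\{n,\,n^{1/2}R\}$. Thus, ridge with oracle tuning is uniformly consistent if and only if $R=o(n^{2/7})$, as compared to $R=o(n^{1/2})$ for Gaussian data. A simple rule attains the rate of the path without knowing $R$. We also give bounds for every exponential family with natural parameter space $\R$; they match up to constants whenever the rate is at most $n/(\log n)^2$.
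\end{abstract}

\section{Introduction}

A ridge estimator \citep{hoerl} trades the fit to the data against the Euclidean length of the parameter. As its tuning parameter varies, the estimator traces out a curve, the ridge path. Cross-validation and other calibration schemes return a point on this curve, so none of them can be more accurate than the curve's best point.

\citet{hxl} propose a tuning-free estimator for generalized linear models, the t-ridge, and compute it by a search along the ridge path. Their theory rests on the edr estimator of \citet{edr}, which reparametrizes the path by penalizing $\|\beta\|_2$ rather than $\|\beta\|_2^2$. Their Theorem~3.1 reads
\begin{equation}\label{eq:source}
\|X(\edr[\lambda]-\beta^*)\|_2^2\le 2C^2\lambda\|\beta^*\|_2
\qquad\text{for }\lambda\ge\lambda^*:=\|X^\top\varepsilon\|_2,
\end{equation}
where $\varepsilon$ is the noise and $C$ is the constant in a margin condition. They regard $\lambda^*$ as the optimal tuning parameter. The proof applies the margin condition at the estimator. In logistic and Poisson regression, $C^2$ can then be of the order of $\|\beta^*\|_2$, even if all true linear predictors are bounded. We ask how much of this factor can be removed by a better analysis or a better calibration.

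Two lines of research are close to this question. The first bounds the excess log-loss of ridge estimators \citep{sss,bach,mobr,paik}. For covariates in the unit ball and $\|\beta^*\|_2\le R$, the dimension-free rate is $\sqrt n R$ for the total loss. Converting it with the margin condition at radius $R$ gives $\sqrt nR^2$ for the squared error, as does \eqref{eq:source}. The refined expansion of \citet[Theorem~2]{bach} needs a smallness condition that does not hold uniformly in our setting. The second line gives lower bounds. \citet{hkl} treat the excess log-loss of proper estimators in misspecified logistic models, and \citet{dfku} show that linear ridge regression can lose to principal component regression on particular designs. In contrast, our models are well specified, and on our class of problems ridge is minimax rate-optimal for Gaussian data. The losses that we find are caused by the link function. We are not aware of earlier matching bounds for the best point on the path in this setting.

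The paper contains three results, all for covariates in the unit ball and true linear predictors in $[-1,1]$:
\begin{itemize}
\item We construct designs on which all points of the ridge path are inaccurate simultaneously (Theorem~\ref{thm:lower}). For Bernoulli and Poisson data, the path can miss the minimax rate by a factor of order $n^{3/14}$.
\item We prove an upper bound for ridge estimators (Theorem~\ref{thm:upper}) that matches this lower bound for Gaussian, Poisson, and Bernoulli data (Section~\ref{sec:applications}). For the latter two, the rate is attained by a calibration that does not use $R$ (Section~\ref{sec:algorithm}).
\item We show that the factor $C^2$ in \eqref{eq:source} is of the right worst-case order as long as $\lambda\ge\lambda^*$ and the bound is nontrivial (Theorem~\ref{thm:edr}). For $R\le n^{1/5}$, dropping the restriction on $\lambda$ improves $C^2$ to $C$ and no further (Section~\ref{sec:margin}).
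\end{itemize}

\section{Methodology}\label{sec:methodology}

We observe a fixed design $X=(x_1,\dots,x_n)^\top\in\R^{n\times p}$ and independent outcomes $y_i$ with densities
\[
y\mapsto\exp\{y\eta_i^*-b(\eta_i^*)\},\qquad \eta_i^*:=x_i^\top\beta^*,
\]
with respect to a measure that is not a point mass. We assume throughout that the cumulant function $b$ is finite on $\R$. The mean function $\mu:=b'$ is then analytic with $\mu'>0$. This covers Gaussian data with unit variance, Poisson data, and Bernoulli data. We write $\varepsilon_i:=y_i-\mu(\eta^*_i)$, and $\wl$ and $\wu$ denote the minimum and maximum of $\mu'$ on $[-2,2]$.

For $R\ge1$, let $\cP(n,R)$ be the class of all pairs $(X,\beta^*)$, with $p$ arbitrary, such that
\[
\max_i\|x_i\|_2\le1,\qquad\|\beta^*\|_2\le R,\qquad\|X\beta^*\|_\infty\le1 .
\]
The last condition keeps all variances in $[\wl,\wu]$, so rare events play no role. As in \eqref{eq:source}, the loss is
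\[
L(\beta):=\|X(\beta-\beta^*)\|_2^2 .
\]
Note that $L(0)\le n$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on the family. ``Large $n$'' means $n\ge n_0$, where $n_0$ also depends only on the family.

With $D(\beta):=\sum_i\{b(x_i^\top\beta)-y_ix_i^\top\beta\}$, the ridge and edr estimators are
\[
\ridge[\tau]:=\argmin_{\beta\in\R^p}\Big\{D(\beta)+\frac\tau2\|\beta\|_2^2\Big\},
\qquad
\edr[\lambda]\in\argmin_{\beta\in\R^p}\big\{D(\beta)+\lambda\|\beta\|_2\big\}
\]
for $\tau,\lambda>0$, and $\ridge[\infty]:=0$.

Our first step is to make the radius in the margin condition explicit. Let $C(r)$ be the smallest constant with
\[
b(\eta+u)-b(\eta)-\mu(\eta)u\ge u^2/C(r)^2\qquad\text{for all }|\eta|\le1,\ |u|\le r .
\]
It is easier to work with the \emph{margin function}
\[
M(r):=\sup_{0<|u|\le r}\frac{u}{\mu(u)-\mu(0)},\qquad r>0 .
\]
The two quantities are equivalent. (The proofs of all results are in Appendix~\ref{app}.)

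\begin{lemma}[Properties of the margin function]\label{lem:margin}\leavevmode
\begin{enumerate}
\item[(a)] $M$ is continuous and nondecreasing, $M\ge1/\mu'(0)$, and $M(sr)\le sM(r)$ for $s\ge1$.
\item[(b)] There is a constant $c_0>0$ such that, for $|\eta|\le2$ and $u\neq0$,
\[
\{\mu(\eta+u)-\mu(\eta)\}u\ge c_0\max\big\{u^2/M(|u|),\ \min\{u^2,|u|\}\big\}.
\]
\item[(c)] $C(r)^2\asymp M(r)$.
\end{enumerate}
\end{lemma}

Our second step is to identify the sources of error along the path. There are three:
\[
V(\tau):=\frac n\tau,\qquad
B(\tau):=\tau R^2M(R),\qquad
S(\tau):=\frac n{\tau^2}\,M\Big(\sqrt{n/\tau^3}\Big).
\]
They describe the variance, the shrinkage bias, and a second-order bias. Since $B$ increases and $V+S$ decreases, there is a unique $\tau_0$ with $B(\tau_0)=V(\tau_0)+S(\tau_0)$. We set $\Psi=\Psi(n,R):=B(\tau_0)$. By monotonicity,
\begin{equation}\label{eq:psi}
\Psi\le\min_{\tau>0}\{V(\tau)+B(\tau)+S(\tau)\}\le2\Psi .
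\end{equation}

\begin{thm}[Lower bound for the entire ridge path]\label{thm:lower}
For large $n$ and every $R\ge1$, there is a pair $(X,\beta^*)\in\cP(n,R)$ with $p\le n$ such that, with probability at least $1-n^{-1/5}$,
\[
\inf_{\tau\in(0,\infty]}L(\ridge[\tau])\gtrsim\min\{n,\Psi\}.
\]
\end{thm}

\noindent The infimum is inside the event, so $\tau$ may depend on the data and on $\beta^*$. In particular, the bound applies to cross-validation and to the output of Algorithm~1 in \citet{hxl}.

The construction exploits a weakness of the likelihood. Suppose that the penalty pushes the estimator in a direction in which the true coefficient is zero. We add a small set of \emph{witness rows} that point in this direction. If $\mu$ flattens, the gradient of their likelihood is too weak to undo the push, but their squared errors are large. For large $\tau$, the push comes from shrinkage. For small $\tau$, it comes from the noise: the fitted values of many small groups have second-order biases of a common sign, and a shared coefficient accumulates them. Such biases are classical in incidental-parameter problems \citep{ns} and in penalized quasi-likelihood \citep{bl}. Here, the witness rows amplify them until they can dominate the variance.

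There is no fourth source of error:

\begin{thm}[Prediction error bound for the ridge estimator]\label{thm:upper}
Let $n$ be large, $R\ge1$, $(X,\beta^*)\in\cP(n,R)$, and $\alpha\in(0,1)$. For every fixed $\tau\in[(\log n)^2,\infty)$, with probability at least $1-\alpha-1/n$,
\[
L(\ridge[\tau])\le K_\alpha\{V(\tau)+B(\tau)+S(\tau)\},
\]
where $K_\alpha$ depends only on $\alpha$ and the family. For Gaussian data, this holds for every $\tau>0$.
\end{thm}

\noindent The two theorems match whenever $\tau_0\ge(\log n)^2$. Since $\Psi\ge n/\tau_0$, this includes all cases with $\Psi\le n/(\log n)^2$. In the remaining cases, the trivial bound $L(0)\le n$ is within a factor $(\log n)^2$ of $\min\{n,\Psi\}$. The proof compares the estimator with one Newton step from $\beta^*$, as in \citet{bach}, but it does not require the two to be close.

We next restrict the path to the range of tuning parameters in \eqref{eq:source}.

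\begin{thm}[Matching bounds for the edr with $\lambda\ge\lambda^*$]\label{thm:edr}
Let $n$ be large and $R\ge1$. For every pair in $\cP(n,R)$ and every positive $\lambda\ge2\lambda^*$, it holds that $L(\edr[\lambda])\lesssim\lambda RM(R)$. Conversely, there is a pair in $\cP(n,R)$ such that, with probability at least $1-n^{-1/5}$,
\[
\inf_{\lambda\ge\lambda^*}L(\edr[\lambda])\gtrsim\min\{n,\sqrt nRM(R)\}.
\]
\end{thm}

\noindent The first statement is the argument behind \eqref{eq:source} with the radius made explicit. It matches the second one because $\E[(\lambda^*)^2]\le\wu n$.

Finally, we need a benchmark off the path. Bounding the linear predictors is a standard way to secure a margin condition; see, for example, \citet{vdg}. We set
\[
\bx\in\argmin_{\beta:\ \|X\beta\|_\infty\le1}\big\{D(\beta)+2\sqrt{\wu n}\,\|\beta\|_2\big\}.
\]

\begin{thm}[Minimax rate]\label{thm:minimax}
Let $n$ be large and $R\ge1$. For every pair in $\cP(n,R)$, it holds that $L(\bx)\lesssim\min\{n,\sqrt nR\}$ with probability at least $1-n^{-1/5}$. For every estimator $\widehat\beta$, there is a pair in $\cP(n,R)$ with $L(\widehat\beta)\gtrsim\min\{n,\sqrt nR\}$ with probability at least $1/8$.
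\end{thm}

\noindent This result uses standard arguments and is included for comparison. It shows that the growth of $M$ does not make the estimation problem itself any harder.

\section{Applications in Gaussian, Poisson, and Bernoulli models}\label{sec:applications}

\subsection{Worst-case rates}

We call the supremum over $\cP(n,R)$ of the $0.9$-quantile of a loss its \emph{worst-case value}. We speak of \emph{uniform consistency} if this value is $o(n)$.

\begin{cor}[Three different rates]\label{cor}
Let $n$ be large and $R\ge1$. For Poisson and for Bernoulli data, the worst-case values have the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
loss & worst-case order & uniformly consistent iff\\
\midrule
$\inf_{\lambda\ge\lambda^*}L(\edr[\lambda])$ & $\min\{n,\ n^{1/2}R^2\}$ & $R=o(n^{1/4})$\\
$\inf_{\tau}L(\ridge[\tau])$ & $\min\{n,\ n^{1/2}R^{3/2}+n^{1/3}R^{7/3}\}$ & $R=o(n^{2/7})$\\
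minimax over all estimators & $\min\{n,\ n^{1/2}R\}$ & $R=o(n^{1/2})$\\
\bottomrule
\end{tabular}
\end{center}
For Gaussian data, all three are of order $\min\{n,n^{1/2}R\}$.
\end{cor}

\noindent The rate of the path has an elbow at $R=n^{1/5}$. Below the elbow, the best tuning parameter balances shrinkage bias and variance. Above it, the best tuning parameter balances the two biases, and the variance is of smaller order. At $R=n^{2/7}$, there is a logistic model with all success probabilities in $[0.26,0.74]$ in which, with high probability, every ridge estimator has loss $\gtrsim n$ while $\bx$ has loss $\lesssim n^{11/14}$.

\subsection{Further insights into the margin constant}\label{sec:margin}

For any family and $1\le R\le n^{1/5}$, the choice $\tau=\{n/(R^2M(R))\}^{1/2}$ gives $V(\tau)=B(\tau)$. Since $M(R)\lesssim R$, it also gives $\sqrt{n/\tau^3}\lesssim R$ and thus $S(\tau)\lesssim B(\tau)$. By \eqref{eq:psi} and Lemma~\ref{lem:margin}(c),
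\[
\Psi\asymp C(R)\sqrt nR\lesssim n^{4/5}.
\]
Theorems~\ref{thm:lower}--\ref{thm:minimax} therefore give the worst-case orders
\[
C(R)^2\sqrt nR,\qquad C(R)\sqrt nR,\qquad\sqrt nR
\]
for the edr with $\lambda\ge\lambda^*$, for the entire path, and for arbitrary estimators, respectively.

This has two consequences for \eqref{eq:source} when $M$ is unbounded. First, $C$ cannot be taken to be the margin constant of a neighborhood of $\beta^*$ of fixed radius. That constant is bounded on $\cP(n,R)$, and the resulting inequality would contradict Theorem~\ref{thm:edr}. Second, $\lambda^*$ is not an optimal tuning parameter in the worst case: the best rate on the path requires $\lambda<\lambda^*$.

\section{Algorithm}\label{sec:algorithm}

The value $\tau_0$ depends on $R$. The following calibration uses only the data, the family, and the bound on the true linear predictors.

\begin{enumerate}
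\item[]\emph{Step 1:} Compute $\bx$.
\item[]\emph{Step 2:} Compute $\ridge[\tau]$ for all $\tau\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil},\infty\}$.
\item[]\emph{Step 3:} Let $\widehat\tau$ be a grid value that minimizes $\|X(\ridge[\tau]-\bx)\|_2$.
\end{enumerate}

\begin{thm}[Prediction error bound for the calibrated ridge estimator]\label{thm:alg}
Let $n$ be large, $R\ge1$, $(X,\beta^*)\in\cP(n,R)$, and $\alpha\in(0,1)$. Suppose that the data are Poisson or Bernoulli, or that $\tau_0\ge(\log n)^2$. Then, with probability at least $1-\alpha-2n^{-1/5}$,
\[
L(\ridge[\widehat\tau])\le K_\alpha\min\{n,\Psi\},
\]
where $K_\alpha$ depends only on $\alpha$ and the family.
\end{thm}

\noindent Under these conditions, not knowing $R$ costs only a constant factor on the path. If the estimator does not have to be a ridge estimator, $\bx$ itself has the better guarantee.

\section{Discussion}

For logistic and Poisson regression on $\cP(n,R)$, we have found the exact worst-case order of the best point on the ridge path. The tuning parameter can be calibrated at no cost in the rate, but the path itself can be polynomially far from minimax. Closing that gap requires a change of estimator, such as a constraint on the linear predictors.

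Our results concern the squared error of the linear predictors and the worst case over fixed designs. They do not contradict the known guarantees for the log-loss, which charges the witness rows only linearly. We leave open the exact rates for random designs. For general families, we also leave open a factor of at most $(\log n)^2$ when $n/(\log n)^2<\Psi<n$.

\begin{thebibliography}{99}
\bibitem[Bach(2010)]{bach} Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4, 384--414.
\bibitem[Breslow and Lin(1995)]{bl} Breslow, N. and Lin, X. (1995). Bias correction in generalised linear mixed models with a single component of dispersion. \emph{Biometrika} 82, 81--91.
\bibitem[Dhillon et~al.(2013)]{dfku} Dhillon, P., Foster, D., Kakade, S. and Ungar, L. (2013). A risk comparison of ordinary least squares vs ridge regression. \emph{J. Mach. Learn. Res.} 14, 1505--1511.
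\bibitem[Hazan et~al.(2014)]{hkl} Hazan, E., Koren, T. and Levy, K. (2014). Logistic regression: tight bounds for stochastic and online optimization. \emph{Proc. COLT}.
\bibitem[Hoerl and Kennard(1970)]{hoerl} Hoerl, A. and Kennard, R. (1970). Ridge regression: biased estimation for nonorthogonal problems. \emph{Technometrics} 12, 55--67.
\bibitem[Huang et~al.(2019)]{edr} Huang, S.-T., D\"uren, Y., Hellton, K. and Lederer, J. (2019). Tuning parameter calibration for prediction in personalized medicine. Preprint.
\bibitem[Huang et~al.(2020)]{hxl} Huang, S.-T., Xie, F. and Lederer, J. (2020). Tuning-free ridge estimators for high-dimensional generalized linear models. arXiv:2002.11916.
\bibitem[Marteau-Ferey et~al.(2019)]{mobr} Marteau-Ferey, U., Ostrovskii, D., Bach, F. and Rudi, A. (2019). Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. \emph{Proc. COLT}.
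\bibitem[Neyman and Scott(1948)]{ns} Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\bibitem[Paik et~al.(2025)]{paik} Paik, S., Zhou, K., Telgarsky, M. and Tibshirani, R.~J. (2025). Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.
\bibitem[Sridharan et~al.(2008)]{sss} Sridharan, K., Shalev-Shwartz, S. and Srebro, N. (2008). Fast rates for regularized objectives. \emph{Proc. NIPS}.
\bibitem[Tsybakov(2009)]{tsy} Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[van~de~Geer(2008)]{vdg} van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} 36, 614--645.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

The $\varepsilon_i$ are independent and centered, and each of their moments is bounded uniformly over $|\eta_i^*|\le1$. Expanding the powers and using Jensen's inequality gives, for fixed vectors $a$ and fixed symmetric matrices $A$,
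\begin{equation}\label{eq:moments}
\E|a^\top\varepsilon|^k\lesssim\|a\|_2^k\quad(1\le k\le6),\qquad
\operatorname{Var}(\varepsilon^\top A\varepsilon)\lesssim\|A\|_F^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:margin}}

(a) The ratio in the definition of $M$ extends continuously to $u=0$ with value $1/\mu'(0)$. This gives the first three claims. For $r<u\le sr$, monotonicity of $\mu$ yields
\[
\frac u{\mu(u)-\mu(0)}\le\frac{sr}{\mu(r)-\mu(0)}\le sM(r).
\]
Negative $u$ are treated in the same way.

(b) For $|u|\le6$, the left-hand side is at least $u^2\min_{[-8,8]}\mu'\gtrsim u^2/M(|u|)$. For $u>6$,
\[
\mu(\eta+u)-\mu(\eta)\ge\mu(u/2)-\mu(2)\ge\frac{\mu(3)-\mu(2)}{\mu(3)-\mu(0)}\{\mu(u/2)-\mu(0)\}\gtrsim\frac u{M(u)} .
\]
The case $u<-6$ is symmetric. The bound by $\min\{u^2,|u|\}$ follows from $M(|u|)\le M(1)\max\{1,|u|\}$.

(c) Integrating (b) gives $b(\eta+u)-b(\eta)-\mu(\eta)u\ge c_0u^2/(2M(r))$ for $|u|\le r$. Conversely, $b(u)-b(0)-\mu(0)u\le u\{\mu(u)-\mu(0)\}$ gives $C(r)^2\ge M(r)$. \qed

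\medskip
We record some consequences. For $\tau\ge n^{1/4}$, part (a) gives $S(\tau)\le M(1)n^{1/8}n/\tau^2\le M(1)V(\tau)$. Together with the definition of $\tau_0$, this yields
\begin{equation}\label{eq:tau}
\tau_0\lesssim\sqrt n,\qquad n\le\tau_0\Psi\lesssim\tau_0^2R^3,\qquad\Psi^2\ge B(\tau_0)V(\tau_0)\gtrsim nR^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to construct a pair with at most $n$ rows, $\|x_i\|_2\le2$, $\|\beta^*\|_2\le R/2$, and $\|X\beta^*\|_\infty\le1$. Indeed, zero rows can be added freely, and replacing $(X,\beta^*)$ by $(X/2,2\beta^*)$ and $\tau$ by $\tau/4$ leaves all fitted values unchanged.

Our design is block diagonal. For each $\tau$, the ridge problem then splits into one problem per block, and the losses add up. We describe each row by its linear predictor. All blocks below have rows of length at most $2$, true linear predictors in $[-1,1]$, and no more columns than rows.

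\begin{lemma}[Witness rows]\label{lem:witness}
There is a constant $K_0$ with the following property. For all $t\ge1/32$ and $f\ge K_0t$, there are $s\in[-1,1]$ and an integer $m\ge1$ with
\[
m\lesssim ft,\qquad ms^2t^2\gtrsim ftM(t).
\]
Moreover, let $\bar y$ be the mean of $m$ independent outcomes with true linear predictor $0$. Outside an event of probability $\lesssim1/f$,
\begin{equation}\label{eq:force}
F(v):=ms\{\mu(sv)-\bar y\}\le f\qquad\text{for all }v\le t .
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ maximize $u/\{\mu(u)-\mu(0)\}$ over $1/32\le|u|\le t$, and put $h:=|\mu(u)-\mu(0)|$. On $0<|u|\le1/32$, the ratio lies between two positive constants. Hence $|u|/h\gtrsim M(t)\gtrsim1$. Also $h\gtrsim1$, so $1\lesssim|u|h\lesssim t^2$. Set
\[
s:=u/t,\qquad m:=\lfloor ft/(2|u|h)\rfloor .
\]
For $K_0$ large, the argument of the floor is at least $1$, so $m\ge ft/(4|u|h)$. The two bounds on $m$ follow.

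The function $F$ is increasing. If $|\bar y-\mu(0)|\le h$, then $F(t)\le2m|s|h\le f$. By Chebyshev's inequality, this condition fails with probability at most $\mu'(0)/(mh^2)\lesssim|u|/(fth)\lesssim1/f$.
\end{proof}

To \emph{attach $(t,f)$-witnesses} to a coordinate $v$ with true value $0$ means to add $m$ rows with linear predictor $sv$. They contribute $F(v)$ to the derivative of $D$ in $v$. If $|v|\ge t$, they contribute $\gtrsim ftM(t)$ to the loss.

\begin{lemma}[Bias block]\label{lem:bias}
There is a constant $c_*>0$ with the following property. If $\tau_1\ge K_0$ and $B(\tau_1)\le c_*n$, there is a block with at most $n/4$ rows and a true vector of length $R/4$ whose loss is $\gtrsim B(\tau_1)$ for all $\tau\in[\tau_1,\infty]$, outside an event of probability $\lesssim1/(\tau_1R)$.
\end{lemma}

\begin{proof}
The block has coordinates $(\theta,v)$ with true value $(R/4,0)$. Take $\lfloor n/8\rfloor$ rows with linear predictor $(\theta+v)/R$, and attach $(t,f)$-witnesses to $v$ with $t:=R/32$ and $f:=\tau_1t$. The number of witnesses is $\lesssim\tau_1R^2\lesssim B(\tau_1)$, which is at most $n/8$ for small $c_*$.

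Assume \eqref{eq:force}, and let $(\theta,v)$ be the ridge solution at $\tau\in[\tau_1,\infty)$. Subtracting the two first-order conditions gives
\[
\tau(\theta-v)=F(v).
\]
If $v\ge t$, the witnesses have loss $\gtrsim\tau_1t^2M(t)\gtrsim B(\tau_1)$. If $v<t$, then $\theta-v\le f/\tau\le t$, and so $(\theta+v)/R\le3/32$. The true linear predictor of the first $\lfloor n/8\rfloor$ rows is $1/4$, so they have loss $\gtrsim n\gtrsim B(\tau_1)$. The latter bound also holds at $\tau=\infty$.
\end{proof}

\begin{lemma}[Variance block]\label{lem:var}
For every integer $1\le g\le n/8$, there is a block with at most $n/8$ rows and true vector $0$ such that, outside an event of probability $\lesssim g/n$, its loss is $\gtrsim n/g$ for all $\tau\in(0,g]$ and its contribution to $(\lambda^*)^2$ is $\gtrsim n$.
\end{lemma}

\begin{proof}
Let $G:=\lfloor n/(8g)\rfloor$. For each $k\le G$, take $g$ rows with linear predictor $u_k$, and let $\bar\varepsilon_k$ be their mean noise. By \eqref{eq:moments} and the Paley--Zygmund inequality, the independent events $\{g\bar\varepsilon_k^2\ge\mu'(0)/2\}$ have probability $\gtrsim1$. By Chebyshev's inequality, $\gtrsim G$ of them occur, outside an event of probability $\lesssim1/G$. Then $\sum_k(g\bar\varepsilon_k)^2\gtrsim n$, which is the claim about $\lambda^*$.

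The ridge solution satisfies $\mu(u_k)-\mu(0)+(\tau/g)u_k=\bar\varepsilon_k$. For $\tau\le g$, this implies $|u_k|\gtrsim\min\{1,|\bar\varepsilon_k|\}$. Each of the events that occurs thus contributes $gu_k^2\gtrsim1$ to the loss.
\end{proof}

\begin{lemma}[Second-order block]\label{lem:second}
Suppose that $\mu$ is not affine. There is a constant $K_1$ with the following property. For all integers $g\ge K_1$ and $H\ge K_1g$, there is a block with at most $3Hg^2$ rows and a true vector of length at most $1$ whose loss is $\gtrsim HM(\sqrt{H/g})$ for all $\tau\in[g/2,g]$, outside an event of probability $\lesssim H^{-1/2}$.
\end{lemma}

\begin{proof}
By analyticity, $\mu''(\eta_0)\ne0$ for some $\eta_0\in[-1,1]$. Replacing $y$, $\beta$, and $b(\eta)$ by $-y$, $-\beta$, and $b(-\eta)$ preserves $M$ and all losses, and it turns $\mu''(\eta)$ into $-\mu''(-\eta)$. We may therefore assume $\mu''(\eta_0)<0$. Below, we fix a constant $\gamma$, then a small constant $\gamma_1\in(0,1)$, and then a large $K_1$.

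\emph{Step 1: The design.} Let $G:=Hg$. The coordinates are $(\theta,v,u_1,\dots,u_G)$ with true value $(\eta_0,0,\dots,0)$. The rows are:
\begin{itemize}
\item for each $k\le G$, a group of $g$ rows with linear predictor $\theta+v/\sqrt G+u_k$ and mean noise $\bar\varepsilon_k$;
\item $Gg$ rows with linear predictor $\theta$ and mean noise $\bar\varepsilon_0$;
\item $(t,f)$-witnesses attached to $v$, where $t:=\gamma_1\sqrt{H/g}$ and $f:=gt/2$.
\end{itemize}
For large $K_1$, Lemma~\ref{lem:witness} applies. It gives $m\lesssim H$, so there are at most $3Hg^2$ rows. Inequality \eqref{eq:force} fails with probability $\lesssim H^{-1/2}$. Since $ftM(t)\gtrsim HM(\sqrt{H/g})$, it remains to show that the ridge solution has $v\ge t$ for all $\tau\in[g/2,g]$.

\emph{Step 2: First-order conditions.} Put $\kappa:=\tau/g\in[1/2,1]$, $a:=\theta+v/\sqrt G-\eta_0$, and $\bar u:=G^{-1}\sum_ku_k$. Differentiate in $u_k$, and substitute the result into the derivatives in $v$ and $\theta$. This gives
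\begin{align}
\mu(\eta_0+a+u_k)-\mu(\eta_0)+\kappa u_k&=\bar\varepsilon_k,\label{eq:k1}\\
\sqrt G\,\bar u&=v+F(v)/\tau,\label{eq:k2}\\
\mu(\theta)-\mu(\eta_0)+\kappa\theta/G&=\bar\varepsilon_0+\kappa\bar u.\label{eq:k3}
\end{align}
Let $\varphi_\kappa$ be the inverse of the increasing bijection $z\mapsto\mu(\eta_0+z)-\mu(\eta_0)+\kappa z$ of $\R$. Then \eqref{eq:k1} says that $u_k=\varphi_\kappa(\bar\varepsilon_k+\kappa a)-a$. Since $0<\varphi'_\kappa\le1/\kappa$, the derivative of this expression in $a$ lies in $[-1,0]$. Hence
\begin{equation}\label{eq:ubar}
\bar u\ge\frac1G\sum_{k=1}^G\varphi_\kappa(\bar\varepsilon_k)-\max\{a,0\}.
\end{equation}

\emph{Step 3: The second-order bias.} Uniformly in $\kappa\in[1/2,1]$ and $e\in\R$,
\[
\Big|\varphi_\kappa(e)-\varphi_\kappa'(0)e-\tfrac12\varphi_\kappa''(0)e^2\Big|\lesssim|e|^3,
\qquad
\varphi_\kappa''(0)=\frac{-\mu''(\eta_0)}{(\mu'(\eta_0)+\kappa)^3}\asymp1 .
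\]
The first bound follows from Taylor's theorem for $|e|\le1$ and from $|\varphi_\kappa(e)|\le2|e|$ otherwise. Fix a constant $c>0$. By \eqref{eq:moments} and Chebyshev's inequality, outside an event of probability $\lesssim1/(c^2H)+1/G$,
\[
\Big|\frac1G\sum_{k=1}^G\bar\varepsilon_k\Big|\le\frac cg,\qquad
\frac1G\sum_{k=1}^G\bar\varepsilon_k^2\ge\frac{\mu'(\eta_0)}{2g},\qquad
\frac1G\sum_{k=1}^G|\bar\varepsilon_k|^3\lesssim g^{-3/2}.
\]
For $c$ small and $K_1$ large, the quadratic term dominates. Thus, for a constant $\gamma>0$ that depends only on the family,
\begin{equation}\label{eq:drift}
\frac1G\sum_{k=1}^G\varphi_\kappa(\bar\varepsilon_k)\ge\frac\gamma g\qquad\text{for all }\kappa\in[1/2,1].
\end{equation}
Choose $\gamma_1$ such that $4\gamma_1<\wl$ and $(3+4/\wl)\gamma_1<\gamma$, and put $\omega:=t/\sqrt G=\gamma_1/g$. Outside a further event of probability $\lesssim1/H$, we have $|\bar\varepsilon_0|\le\omega$. For large $K_1$, we also have $1/G\le\omega$.

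\emph{Step 4: Conclusion.} Suppose that $v<t$ for some $\tau\in[g/2,g]$. Then $F(v)\le f\le\tau t$, so \eqref{eq:k2} gives $\bar u\le2\omega$. If $\theta>\eta_0$, then $\theta>-1$, and \eqref{eq:k3} gives
\[
\wl\min\{1,\theta-\eta_0\}\le\mu(\theta)-\mu(\eta_0)\le\omega+2\omega+1/G\le4\omega<\wl .
\]
In all cases, therefore, $\theta-\eta_0\le4\omega/\wl$ and $a\le(1+4/\wl)\omega$. Now \eqref{eq:ubar} and \eqref{eq:drift} yield $\gamma/g\le(3+4/\wl)\gamma_1/g$, which contradicts the choice of $\gamma_1$.
\end{proof}

\begin{proof}[Completion of the proof]
Take $K_1$ to be a power of two (and $K_1:=1$ if $\mu$ is affine), and decrease $c_*$ so that $1/c_*\ge\max\{K_0,K_1\}$. The function $\Psi(n,\cdot)$ is continuous, $\Psi(n,1)\lesssim\sqrt n$ by \eqref{eq:tau}, and $\cP(n,R)$ grows with $R$. If $\Psi(n,R)>c_*n$, we may therefore decrease $R$ until $\Psi=c_*n$. So assume $\Psi\le c_*n$. Then $\tau_0\ge1/c_*$.

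Take a bias block with $\tau_1=\tau_0$ and a variance block with $g=\lceil\tau_0\rceil$. The loss is then $\gtrsim\Psi$ for $\tau\ge\tau_0$ and $\gtrsim V(\tau_0)$ for $\tau\le\tau_0$. By \eqref{eq:tau}, the exceptional probability is $\lesssim1/(\tau_0R)+\tau_0/n\lesssim n^{-1/3}$. If $\tau_0\ge n^{1/4}$ or if $\mu$ is affine, then $S(\tau_0)\lesssim V(\tau_0)$, and we are done.

Otherwise, put $H:=\lfloor n/(64\tau_0^2)\rfloor\gtrsim\sqrt n$. Add one second-order block for each power of two $g$ with $K_1\le g<2\tau_0$. The condition $H\ge K_1g$ holds for large $n$. The intervals $[g/2,g]$ cover $[K_1,\tau_0]$, and on that range the loss is
\[
\gtrsim HM\big(\sqrt{H/(2\tau_0)}\big)\gtrsim S(\tau_0).
\]
Add also a variance block with $g=K_1$. Its loss is $\gtrsim n\ge S(\tau_0)$ for $\tau\le K_1$. Altogether, the loss is $\gtrsim V(\tau_0)+S(\tau_0)=\Psi$ for all $\tau\le\tau_0$.

It remains to check the size of the construction. The second-order blocks have at most $3H\cdot\frac43(2\tau_0)^2\le n/4$ rows in total, so the design has at most $3n/4$ rows. There are at most $\log_2n$ such blocks, and $R\gtrsim n^{1/6}$ by \eqref{eq:tau}. Hence $\|\beta^*\|_2^2\le R^2/16+\log_2n\le R^2/4$. The total exceptional probability is $\lesssim n^{-1/4}\log n$, which is at most $n^{-1/5}$ for large $n$.
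\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

In this proof, $\lesssim_\alpha$ allows the constants to depend on $\alpha$. Put
\[
W:=\operatorname{diag}(\mu'(\eta_i^*)),\qquad J:=X^\top WX+\tau I,\qquad\widetilde\beta:=\beta^*+J^{-1}X^\top\varepsilon .
\]
Let $\xi:=X(\widetilde\beta-\beta^*)=A\varepsilon$, where $A:=XJ^{-1}X^\top$, and define the remainders
\[
\zeta_i:=\mu(\eta_i^*+\xi_i)-\mu(\eta_i^*)-\mu'(\eta_i^*)\xi_i .
\]
We have $|\zeta_i|\lesssim\xi_i^2$ when $|\xi_i|\le1$. Fix a constant $\gamma\in(0,1]$ such that $|\xi_i|\le\gamma$ implies $|\zeta_i|\le c_0/2$.

\emph{Step 1: The Newton step.} We have $|A_{ij}|\le1/\tau$ and
\[
\wl\sum_jA_{ij}^2\le(AWA)_{ii}\le x_i^\top J^{-1}x_i\le1/\tau .
\]
For $|s|\le\tau$, it follows that
\[
\log\E e^{s\xi_i}=\sum_j\big\{b(\eta_j^*+sA_{ij})-b(\eta_j^*)-\mu(\eta_j^*)sA_{ij}\big\}\le\frac{\wu s^2}{2\wl\tau}.
\]
Chernoff's bound with $s=\pm\gamma\wl\tau/\wu$ shows that $\|\xi\|_\infty>\gamma$ has probability at most $2n\exp\{-\gamma^2\wl\tau/(2\wu)\}\le1/n$. By \eqref{eq:moments}, $\E\xi_i^2\lesssim1/\tau$ and $\E\xi_i^4\lesssim1/\tau^2$. Markov's inequality then shows that, with probability at least $1-\alpha-1/n$,
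\[
\|\xi\|_\infty\le\gamma,\qquad\|\xi\|_2^2\lesssim_\alpha n/\tau,\qquad\|\zeta\|_2^2\lesssim_\alpha n/\tau^2 .
\]
We work on this event.

\emph{Step 2: From the Newton step to the estimator.} The gradient of the ridge objective at $\widetilde\beta$ is
\[
X^\top(W\xi+\zeta-\varepsilon)+\tau\widetilde\beta=X^\top\zeta+\tau\beta^*,
\]
and at $\ridge[\tau]$ it is zero. Let $d:=\ridge[\tau]-\widetilde\beta$, $\delta:=Xd$, and
\[
q_i:=\{\mu(\eta_i^*+\xi_i+\delta_i)-\mu(\eta_i^*+\xi_i)\}\delta_i .
\]
Multiplying the difference of the two gradients by $d$ gives
\[
\sum_iq_i+\tau\|d\|_2^2=-\zeta^\top\delta-\tau d^\top\beta^* .
\]
By Lemma~\ref{lem:margin}(b), $q_i\ge c_0\min\{\delta_i^2,|\delta_i|\}$. Hence $|\zeta_i\delta_i|\le q_i/2+\zeta_i^2/(2c_0)$: use Young's inequality if $|\delta_i|\le1$, and $|\zeta_i|\le c_0/2$ otherwise. With $|d^\top\beta^*|\le(\|d\|_2^2+R^2)/2$, we obtain
\[
\sum_iq_i+\tau\|d\|_2^2\le\|\zeta\|_2^2/c_0+\tau R^2\lesssim_\alpha\tau\rho^2,
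\qquad\rho:=\max\big\{R,\sqrt{n/\tau^3}\big\}.
\]
In particular, $\|\delta\|_\infty\le\|d\|_2\lesssim_\alpha\rho$. Lemma~\ref{lem:margin}(a) and (b) now give
\[
\|\delta\|_2^2\lesssim_\alpha M(\rho)\sum_iq_i\lesssim_\alpha\tau\rho^2M(\rho)=\max\{B(\tau),S(\tau)\}.
\]
The claim follows from $L(\ridge[\tau])\le2\|\xi\|_2^2+2\|\delta\|_2^2$.

For Gaussian data, $\zeta=0$ and $q_i=\delta_i^2$. The event $\|\xi\|_\infty\le\gamma$ is then not needed, and neither is the lower bound on $\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:edr}}

For $\beta\in\R^p$, let
\[
E(\beta):=\sum_i\big\{b(x_i^\top\beta)-b(\eta_i^*)-\mu(\eta_i^*)(x_i^\top\beta-\eta_i^*)\big\}\ge0 .
\]
If $\widehat\beta$ minimizes $D+\lambda\|\cdot\|_2$ over a set that contains $\beta^*$, then
\begin{equation}\label{eq:basic}
E(\widehat\beta)\le\varepsilon^\top X(\widehat\beta-\beta^*)+\lambda\|\beta^*\|_2-\lambda\|\widehat\beta\|_2 .
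\end{equation}
For $\widehat\beta=\edr[\lambda]$ and $\lambda\ge2\lambda^*$, the right-hand side is at most $\lambda(3R-\|\widehat\beta\|_2)/2$. Hence $\|\widehat\beta\|_2\le3R$, and $L(\widehat\beta)\le C(4R)^2E(\widehat\beta)\lesssim\lambda RM(R)$.

For the lower bound, we use the conventions of Appendix~\ref{app:lower}; the rescaling there halves both $\lambda$ and $\lambda^*$. Take a variance block with $g=\lceil\sqrt n\rceil$. It ensures $\lambda^*\ge c_1\sqrt n$ for a constant $c_1>0$. Put $\tau_1:=c_1\sqrt n/(2R)$, so that $B(\tau_1)\asymp\sqrt nRM(R)$. By decreasing $R$ if necessary, we may assume $\sqrt nRM(R)\le c_2n$, where the constant $c_2$ is so small that $\tau_1\ge K_0$ and $B(\tau_1)\le c_*n$. Add the bias block for $\tau_1$. The two exceptional events have probability $\lesssim n^{-1/2}$.

Let $\lambda\ge\lambda^*$, and write $\edr[\lambda]=(\theta,v,u)$ in the coordinates of the two blocks. If $|v|\ge R/32$, the witnesses have loss $\gtrsim B(\tau_1)$. If $|\theta+v|\ge R$, the other rows of the bias block have loss $\gtrsim n$. If $\|u\|_2\ge R$, the variance block has loss at least $\sqrt nR^2\gtrsim B(\tau_1)$.

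In the remaining case, $\|\edr[\lambda]\|_2\le2R$. The first-order conditions show that $\edr[\lambda]=\ridge[\tau]$ for $\tau=\lambda/\|\edr[\lambda]\|_2\in[\tau_1,\infty]$. Lemma~\ref{lem:bias} then gives a loss $\gtrsim B(\tau_1)$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

Let $P$ project onto the eigenvectors of $XX^\top$ with eigenvalues above $\sqrt n$, and let $A:=(I-P)XX^\top(I-P)$. Since $\operatorname{tr}(XX^\top)\le n$, we have $\operatorname{rank}P\le\sqrt n$, $\operatorname{tr}A\le n$, and $\|A\|_F^2\le n^{3/2}$. By \eqref{eq:moments} and Chebyshev's inequality, outside an event of probability $\lesssim n^{-1/2}$,
\[
\|P\varepsilon\|_2^2\le2\wu\sqrt n,\qquad\|X^\top(I-P)\varepsilon\|_2\le2\sqrt{\wu n}.
\]
The constraint ensures $E(\bx)\ge\wl L(\bx)/2$. Splitting $\varepsilon=P\varepsilon+(I-P)\varepsilon$ in \eqref{eq:basic} gives
\[
\wl L(\bx)/2\le\|P\varepsilon\|_2L(\bx)^{1/2}+4\sqrt{\wu n}\,R .
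\]
Thus $L(\bx)\lesssim\sqrt nR$. Moreover, $L(\bx)\le4n$ always holds.

The lower bound follows Assouad's method \citep[Chapter~2]{tsy}. Put $k:=\lfloor\min\{n,\sqrt nR\}\rfloor$, $g:=\lfloor n/k\rfloor$, and $\gamma:=\frac12\min\{1,\wu^{-1/2}\}$. For each $j\le k$, take $g$ rows with linear predictor $\beta_j$, and let the other rows be zero. Draw $\beta_j^*=\pm\gamma/\sqrt g$ with independent uniform signs. Then $\|\beta^*\|_2^2\le2\gamma^2k^2/n\le R^2$, so all of these pairs lie in $\cP(n,R)$.

The two possible laws of a group have Kullback--Leibler divergence at most $2\wu\gamma^2\le1/2$. By Pinsker's inequality, any estimator misses each sign with probability at least $1/4$. It therefore misses at least $k/8$ signs with probability at least $1/8$, on average over $\beta^*$ and hence for some $\beta^*$. Each missed sign adds at least $\gamma^2$ to the loss. \qed

\subsection{Proof of Corollary~\ref{cor}}

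For Poisson and Bernoulli data, $\mu>0$, so $M(r)\ge r/\{\mu(0)-\mu(-r)\}\ge r/\mu(0)$. With Lemma~\ref{lem:margin}(a), this gives $M(r)\asymp\max\{1,r\}$. Hence
\[
B(\tau)\asymp\tau R^3,\qquad V(\tau)+S(\tau)\asymp n\tau^{-1}+n\tau^{-2}+n^{3/2}\tau^{-7/2}.
\]
Balancing $B$ against each of the three terms gives
\[
\tau_0\asymp\max\{n^{1/2}R^{-3/2},\ n^{1/3}R^{-1},\ n^{1/3}R^{-2/3}\},\qquad
\Psi\asymp n^{1/2}R^{3/2}+n^{1/3}R^{7/3}.
\]
If $R\le n^{2/7}$, then $\Psi\lesssim n$ and $\tau_0\gtrsim n^{1/7}$, so Theorem~\ref{thm:upper} applies at $\tau_0$. If $R>n^{2/7}$, then $\Psi\gtrsim n$, and we use $L(0)\le n$. Together with Theorem~\ref{thm:lower}, this proves the second row.

The first row follows from Theorem~\ref{thm:edr}. For its upper bound, take either $\lambda=2\max\{\lambda^*,\sqrt n\}$ and apply Markov's inequality to $(\lambda^*)^2$, or take $\lambda$ so large that the estimator is zero. The third row is Theorem~\ref{thm:minimax}. For Gaussian data, $M=1$ and $\min\{n,\Psi\}\asymp\min\{n,\sqrt nR\}$, and the same theorems apply. \qed

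\subsection{Proof of Theorem~\ref{thm:alg}}

By the triangle inequality and the definition of $\widehat\tau$, every grid value $\tau$ satisfies
\[
L(\ridge[\widehat\tau])^{1/2}\le L(\ridge[\tau])^{1/2}+2L(\bx)^{1/2}.
\]
The choice $\tau=\infty$ gives $L(\ridge[\widehat\tau])\le25n$.

If $\tau_0\ge(\log n)^2$, then by \eqref{eq:tau} the grid contains a value $\tau\in[\tau_0,2\tau_0)$, and $V(\tau)+B(\tau)+S(\tau)\le3\Psi$. Theorem~\ref{thm:upper} bounds $L(\ridge[\tau])$ by $3K_\alpha\Psi$. Theorem~\ref{thm:minimax} and \eqref{eq:tau} give $L(\bx)\lesssim\sqrt nR\lesssim\Psi$. This proves the claim in that case.

For Poisson and Bernoulli data, the proof of Corollary~\ref{cor} shows that $\tau_0<(\log n)^2$ implies $\Psi\gtrsim n$. The bound $25n$ then suffices. \qed

\end{document}
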